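# Depth-Free Generalization of Residual Networks with 1/√L Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

This article bounds the generalization gap of residual networks whose $L$ branches are scaled by $1/\sqrt L$ and initialized with independent Gaussian weights. At this scaling the product of the layers' Lipschitz constants grows like $e^{c\sqrt L}$, and so do the bounds built on it. We treat the network as an Euler–Maruyama scheme and extend mean-square analysis, which Li et al. (2022) used for Langevin Monte Carlo, to perturbations that depend on the entire noise. For smooth activations, width $d$ and $n$ samples, networks within Euclidean distance $R=O(\sqrt d)$ of initialization have generalization gap $\widetilde O(R/\sqrt n)$, with constants independent of depth and width. This range allows the output to move by a constant and contains gradient flow run for any fixed time. A lower bound matches the rate up to a factor $\log n$.

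## 1 Introduction

The behavior of a very deep residual network (He et al., 2016) depends on how its branches are scaled. With a factor $1/L$, the network discretizes an ODE. With independent initial weights, the critical factor is $1/\sqrt L$, and the network discretizes an SDE (Hayou et al., 2021; Marion et al., 2022; Zhang et al., 2022). The second scaling appears in the initialization of GPT-2 (Radford et al., 2019) and in parameterizations that transfer hyperparameters across depth (Yang et al., 2024; Bordelon et al., 2024; Zhang and Hayou, 2026).

Depth-independent generalization theory has concentrated on the first scaling. Frei et al. (2019) treat wide networks near initialization, while Marion (2023) and Huang et al. (2026) treat weights that vary regularly across layers. Marion (2023) suggests the SDE regime as a direction for further work. In that regime a block typically has Lipschitz constant $1+\Theta(L^{-1/2})$. Bounds that multiply these constants (Bartlett et al., 2017; Neyshabur et al., 2018; Jacot et al., 2025) therefore grow like $e^{c\sqrt L}$. Parameter counting (Long and Sedghi, 2020) is polynomial in $L$, and the PAC-Bayes bound of Hayou et al. (2021) concerns the infinite-width Gaussian process. We ask whether trained networks of finite width admit a bound that does not depend on $L$.

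Our tool comes from sampling. Mean-square analysis (Milstein and Tretyakov, 2004; Li et al., 2019) separates the mean of a local error from its size, so that centered errors add in squares. Li et al. (2022) tracked the dimension through this argument and obtained the sharp $\sqrt d$ dependence of Langevin Monte Carlo. The same cancellation makes a residual network stable at initialization. Training creates a new difficulty: the update to an early layer depends on the initial weights of all later layers, so the conditional expectations that produce the cancellation are no longer zero.

**Our contributions.** The main contribution is an $\widetilde O(R/\sqrt n)$ bound that holds uniformly over all weights within distance $R\le B\sqrt d$ of a Gaussian initialization. All residual weights may be trained. We assume no regularity across layers and no relation among depth, width and sample size. To our knowledge, this is the first depth-independent bound for such networks at the $1/\sqrt L$ scaling. We also show that these networks share a Lipschitz constant free of $L$ and $d$, and that the rate is optimal up to a logarithm.

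A second contribution is the tool behind these results: a dimension-free form of mean-square analysis that holds for all perturbations simultaneously.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm of a vector, and $\|\cdot\|$ for the operator norm of a matrix. For a function, $\|F\|_\infty=\sup_{|x|\le1}|F(x)|$, and $\mathcal N(\mathcal F,\epsilon)$ is the covering number in this norm.

**Residual Networks.** Let $h=1/L$ and $\eta=(Lmd)^{-1/2}$. Given weights $\omega=(U_k,V_k)_{0\le k<L}$ with $U_k\in\mathbb R^{m\times d}$ and $V_k\in\mathbb R^{d\times m}$, define $F_\omega(x_0)=x_L$ by

$$x_{k+1}=x_k+\eta\,V_k\,\sigma\big(U_k\,\nu(x_k)\big),\qquad |x_0|\le1. \tag{1}$$

The activation $\sigma$ acts entrywise, and $\nu$ is an optional normalization layer. The initialization $\omega_0$ has independent $N(0,1)$ entries. In the variable $\sqrt d\,x$, this is the usual fan-in initialization with each branch multiplied by $1/\sqrt L$. We study

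$$\mathcal F_R=\{F_{\omega_0+\Delta}:\ |\Delta|\le R\},$$

where $|\Delta|$ is the Euclidean norm of all $2Lmd$ entries.

A loss $\ell(o,Y)\in[0,1]$ is assumed 1-Lipschitz in $o\in\mathbb R^d$. For $n$ i.i.d. examples $(X_j,Y_j)$ with $|X_j|\le1$, independent of $\omega_0$, let

$$\operatorname{gap}(\mathcal F)=\sup_{F\in\mathcal F}\Big|\mathbb E\,\ell(F(X),Y)-\frac1n\sum_{j=1}^n\ell(F(X_j),Y_j)\Big|.$$

**Classical Mean-Square Analysis.** Consider $z_{k+1}=z_k+\xi_k(z_k)$, where the random fields $\xi_k$ are independent and centered, and $\mathbb E|\xi_k(z)-\xi_k(z')|^2\le Ch|z-z'|^2$. The flow $\Phi$ over a time $\tau\le1$ satisfies

$$\mathbb E\big|(\Phi(z)-z)-(\Phi(z')-z')\big|^2\le C'\tau|z-z'|^2. \tag{2}$$

This is the discrete form of the short-time lemma in Li et al. (2022, Lemma 3.2). An existing error passes through a short interval almost unchanged, which allows local errors to be summed.

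## 3 Mean-Square Analysis under Anticipating Perturbations

We now consider

$$z_{k+1}=z_k+\xi_k(z_k)+w_k\in\mathbb R^D, \tag{3}$$

where $z_0$ and $(w_k)$ may be chosen after seeing every $\xi_k$. We state the local conditions with exponential moments.

**Definition 3.1.** A random vector $Z\in\mathbb R^D$ is *$\Lambda$-admissible* if

$$\mathbb E e^{\langle y,Z\rangle}\le e^{\Lambda h|y|^2/D}\qquad\text{whenever } |y|\le Dh^{-0.45}/\Lambda .$$

A continuous random field $\xi$ is *$\Lambda$-regular* if $\xi(z)$ and $(\xi(z)-\xi(z'))/|z-z'|$ are $\Lambda$-admissible for all $z\ne z'$.

**Remark.** Admissibility implies $\mathbb EZ=0$ and $\mathbb E|Z|^2\le2\Lambda h$, the weak and strong conditions behind (2). The factor $1/D$ in the exponent pays for a union bound over a net in $\mathbb R^D$.

Fix $T\ge h$ with $T/h$ a power of two. A *dyadic interval* is a set of integers $I=[s,t)=[a2^j,(a+1)2^j)\subseteq[0,T/h)$. Its duration is $\tau_I=(t-s)h$. Put

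$$w(I)=\sum_{k\in I}w_k,\qquad \|w\|_I=|w(I)|+\sum_{I'\subsetneq I\text{ dyadic}}\tau_{I'}^{0.4}\,|w(I')| .$$

**Theorem 3.2. (Global Error, Uniform Version)** For every $\Lambda\ge1$ there is $T_0>0$, depending only on $\Lambda$, with the following property. Let $T\le T_0$, and let $(\xi_k)_{k<T/h}$ be independent $\Lambda$-regular fields. Outside an event of probability at most $T^3$, if all $\xi_k$ are 1-Lipschitz, then

$$|z_t-z_s|\le2\tau_I^{0.4}+2\|w\|_I$$

for every dyadic $I=[s,t)$ and every solution of (3) with $|z_k|\le T^{-2}$ for $k\in I$.

**Remark (what's new).** In Li et al. (2019, 2022) the local errors are adapted to the noise and the conclusion holds in expectation. Here one event serves all perturbations. Dyadic telescoping and union bounds over nets are familiar from pathwise SDE theory (Davie, 2007, 2008), and Bayer et al. (2023) applied rough paths to the stability of residual networks. Rough path estimates involve higher derivatives of the vector fields, which grow with the width for entrywise activations. Theorem 3.2 uses only first differences and is independent of $D$.

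## 4 Non-Asymptotic Analysis of Residual Networks

Fix $K\ge2$. We make two assumptions.

**A 1. (Smooth Activation)** $\sigma\in C^1$, and $|\sigma(0)|$, $\sup|\sigma'|$ and $\operatorname{Lip}(\sigma')$ are at most $K$.

**A 2. (Architecture)** $d\le m\le Kd$. Either $\nu$ is the identity, or $\nu:\mathbb R^d\to\mathbb R^d$ is $C^1$ with $\sup|\nu|$, $\sup\|D\nu\|$ and $\operatorname{Lip}(D\nu)$ at most $K$.

**Remark.** A1 covers GELU, SiLU, softplus, sigmoid and tanh, but not ReLU. A2 covers RMSNorm, $\nu(x)=x/\sqrt{\epsilon_0+|x|^2}$, with a fixed $\epsilon_0>0$.

Theorem 3.2 bounds a single trajectory. To obtain stability, we apply it to the hidden state together with its derivative. After the derivative's preactivations are clipped, this pair is driven by a regular field. Training and clipping both become part of $w$.

**Theorem 4.1. (Stability and Metric Entropy)** Suppose A1 and A2 hold, and let $B\ge1$ and $\delta\in(0,1)$. There is $A=A(K,B,\delta)\ge1$ such that, for all $L$ and $d$, the following hold with probability at least $1-\delta$ over $\omega_0$.

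1. Every $F\in\mathcal F_{B\sqrt d}$ is $A$-Lipschitz on the unit ball.
2. For all $1\le R\le B\sqrt d$ and $0<\epsilon\le1$,
$$\log\mathcal N(\mathcal F_R,\epsilon)\le 6A^2R^2/\epsilon^2 .$$

**Theorem 4.2. (Upper Bound of Generalization Gap)** Let $\omega_0$ satisfy the conclusion of Theorem 4.1, let $1\le R\le B\sqrt d$, and let $n\ge2$. With probability at least $1-\delta$ over the sample,

$$\operatorname{gap}(\mathcal F_R)\le \frac{C_0AR\log n}{\sqrt n}+\sqrt{\frac{\log(2/\delta)}{2n}},$$

where $C_0$ is universal. For $R=B\sqrt d$ this is $\widetilde O(\sqrt{d/n})$ at every depth.

**Table 1.** Generalization bounds for residual networks.

| | Branch scale | Depth dependence | Restriction |
|---|---|---|---|
| Marion (2023); Huang et al. (2026) | $1/L$ | none | weights regular across layers |
| Bartlett et al. (2017); Jacot et al. (2025) | applied at $1/\sqrt L$ | $e^{c\sqrt L}$ | layer norms |
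| Parameter counting | applied at $1/\sqrt L$ | at least $\sqrt L$ | bounded weights |
| Hayou et al. (2021) | $1/\sqrt L$ | none | infinite-width Gaussian process |
| Theorem 4.2 | $1/\sqrt L$ | none | A1, A2, distance $O(\sqrt d)$ from Gaussian initialization |

**Optimality.** The next result shows that the rate cannot be improved beyond the logarithm. It also shows that the class does not shrink as the depth grows.

**Theorem 4.3. (Lower Bound of Generalization Gap)** Suppose A1 and A2 hold and $\sigma$ has no zeros, as for softplus or sigmoid. There is $c=c(\sigma,K,B,\delta)>0$ such that, with probability at least $1-\delta$ over $\omega_0$, the following hold for all $1\le R\le B\sqrt d$.

1. For every $|x|\le1$, the set $\{F(x):F\in\mathcal F_R\}$ contains the ball of radius $cR/\sqrt d$ around $F_{\omega_0}(x)$.
2. For a loss and a data distribution that do not depend on $\omega_0$, the expected gap is at least $cR/\sqrt n$ for all $n\ge d$.

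**Discussion.** The proof gives a constant $A$ that is exponential in a power of $B$. The results therefore determine the scaling in $L$, $d$ and $n$, but are not numerical certificates. The lower bound uses a general Lipschitz loss of the vector output, and a fixed scalar readout might admit a better bound.

## 5 Examples

Let $\widehat{\mathcal R}(\omega)\in[0,1]$ be the empirical risk.

**Gradient flow.** Suppose the loss is $C^1$ and $\dot\omega_t=-d\,\nabla\widehat{\mathcal R}(\omega_t)$. The learning rate $d$ does not depend on depth. By Cauchy–Schwarz,

$$|\omega_t-\omega_0|^2\le t\int_0^t|\dot\omega_s|^2\,\mathrm ds=td\,\big(\widehat{\mathcal R}(\omega_0)-\widehat{\mathcal R}(\omega_t)\big)\le td .$$

The whole trajectory up to time $B^2$ therefore has gap $\widetilde O(\sqrt{d/n})$, uniformly in $L$.

**Decay toward initialization.** Any weights at which $\widehat{\mathcal R}(\omega)+|\omega-\omega_0|^2/(B^2d)$ is at most its initial value lie within $B\sqrt d$ of $\omega_0$. The same bound applies, whichever optimizer found them.

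## 6 Conclusion

A uniform version of mean-square analysis shows that the cancellation present at Gaussian initialization survives every weight update of size $O(\sqrt d)$. This gives a depth-independent and nearly optimal generalization bound at the $1/\sqrt L$ scaling. Three questions remain open: (i) whether the result extends to ReLU; (ii) whether it extends to attention blocks; (iii) what the correct dependence on $B$ is.

## A Proof of Results in Section 3

### A.1 Proof of Theorem 3.2 (Global Error, Uniform Version)

For $I=[s,t)$, let $\Phi_I$ be the flow of (3) from $s$ to $t$ with $w=0$, and put $\Xi_I(z)=\Phi_I(z)-z$.

**Step 1: estimate (2) with high probability.** Let $S$ be a sum of $\tau/h$ vectors, each admissible conditionally on the past, where $h\le\tau\le1$. For $|y|=D\tau^{-0.45}/\Lambda$, we have $\mathbb Ee^{\langle y,S\rangle}\le e^{D}$. Markov's inequality and a $1/2$-net of the sphere, of size at most $5^D$, give

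$$\mathbb P\big(|S|>\tau^{0.4}/2\big)\le\pi(\tau):=\exp\Big(3D-\frac{D\tau^{-0.05}}{4\Lambda}\Big).$$

Let $z,z'$ be determined by the fields before $s$. We claim that each of

$$|\Xi_I(z)|\le\tau_I^{0.4},\qquad|\Xi_I(z)-\Xi_I(z')|\le\tau_I^{0.4}|z-z'| \tag{4}$$

fails with probability at most $\pi(\tau_I)$. The first is immediate.

For the second, assume $z\ne z'$ and let $Z_k,Z'_k$ be the unperturbed trajectories. Stop $M_k=Z_k-Z_k'-(z-z')$ when $|M_k|$ first exceeds $|z-z'|$. The stopped increments divided by $2|z-z'|$ are conditionally admissible. Except with probability $\pi(\tau_I)$, the stopped value is therefore at most $\tau_I^{0.4}|z-z'|$ in norm. In that case stopping did not occur, and (4) follows.

**Step 2: a union bound.** For each dyadic duration $\tau\le T$, take a $\tau^2$-net $\mathcal M_\tau$ of the ball of radius $T^{-2}$, with at most $(3\tau^{-4})^D$ points. For an interval $I$ of duration $\tau$, impose (4) on all points and pairs from the union of:

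- $\mathcal M_\tau$;
- $\mathcal M_{2\tau}$, if $\tau<T$;
- $\Phi_{I_-}(\mathcal M_{2\tau})$, if $I$ is the right half of a dyadic interval with left half $I_-$.

These points are determined before $I$ begins. For small $T_0$, there are at most $\tau^{-10D}$ conditions at duration $\tau$, and $\tau^{-10D}\pi(\tau)\le\tau^4$. The total failure probability is at most $2T^4\le T^3$.

**Step 3: from local to global error.** Fix any solution of (3). Let $\hat z_I\in\mathcal M_{\tau_I}$ be nearest to $z_s$, and set

$$E_I=z_t-z_s-\Xi_I(\hat z_I)-w(I).$$

For a single step, $|E_I|\le h^2$ because $\xi_s$ is 1-Lipschitz. If $I$ has left and right halves $I_1,I_2$ of duration $\tau$, then

$$E_I=E_{I_1}+E_{I_2}+\big[\Xi_{I_1}(\hat z_{I_1})-\Xi_{I_1}(\hat z_I)\big]+\big[\Xi_{I_2}(\hat z_{I_2})-\Xi_{I_2}(\Phi_{I_1}(\hat z_I))\big].$$

Since $|\hat z_{I_1}-\hat z_I|\le5\tau^2$, the first bracket has norm at most $5\tau^2$. The definition of $E_{I_1}$ then gives

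$$|\hat z_{I_2}-\Phi_{I_1}(\hat z_I)|\le10\tau^2+|w(I_1)|+|E_{I_1}| .$$

Applying (4) to the second bracket yields

$$|E_I|\le(1+\tau^{0.4})\big(|E_{I_1}|+|E_{I_2}|\big)+\tau^{0.4}|w(I_1)|+15\tau^2 .$$

For small $T_0$, the product of $1+\tau^{0.4}$ over all dyadic durations is at most 2. Also $\sum_{I'\subseteq I}\tau_{I'}^2\le2\tau_I^2$. Unfolding the recursion gives

$$|E_I|\le60\tau_I^2+2\sum_{I'\subsetneq I}\tau_{I'}^{0.4}|w(I')| .$$

The theorem follows from $|\Xi_I(\hat z_I)|\le\tau_I^{0.4}$ and $60\tau_I^2\le\tau_I^{0.4}$. ∎

## B Proof of Results in Section 4

We assume that $\nu$ is bounded. Section B.4 reduces the identity to this case.

### B.1 Proof of Theorem 4.1 (Stability and Metric Entropy)

Let $\tilde\omega$ be an independent copy of $\omega_0$. We first show that, with probability at least $1-\delta/2$ over $(\omega_0,\tilde\omega)$,

$$\big|\partial_\theta F_{\omega_0+\theta\tilde\omega+\Delta}(x)+D_xF_{\omega_0+\theta\tilde\omega+\Delta}(x)\,e\big|\le A \tag{5}$$

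for all $\theta\in[0,1]$, $|\Delta|\le B\sqrt d$, $|x|\le1$ and $|e|\le1$. Write $\dot x_k$ for the corresponding derivative of $x_k$. Take $T_0$ as in Lemma D.2, small enough that $4T_0^2\le\delta/2$.

*Case $h>T_0$.* There are fewer than $1/T_0$ layers. With the required probability, all Gaussian matrices have operator norm at most $C'\sqrt d$, where $C'=C'(K,B,\delta)$. Since $\eta\le1/d$, differentiating (1) gives $|\dot x_{k+1}|\le C''(1+|\dot x_k|)$ with $C''=C''(K,B,\delta)$. This proves (5).

*Case $h\le T_0$.* Choose $T\in(T_0/2,T_0]$ with $T/h$ a power of two. Split the layers into $Q=\lceil1/T\rceil$ segments of duration $T$, padding the last with independent untrained layers. On segment $l=0,\dots,Q-1$, apply Lemma D.2 with $\rho=2^{-l}$ and $e_k=\rho\dot x_k$. The total failure probability is at most $2QT^3\le\delta/2$.

By induction, segment $l$ starts with $|x_k|\le1+l/4\le T^{-2}/2$ and $|\dot x_k|\le2^l$. Thus (5) holds with $A=2^{\lceil 2/T_0\rceil}$.

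Call $\omega_0$ *good* if the event just constructed has conditional probability at least $1/2$ over $\tilde\omega$. By Markov's inequality, $\omega_0$ is good with probability at least $1-\delta$. Fix such an $\omega_0$. Using (5) at $\theta=0$ with $e$ and $-e$ proves part 1.

For part 2, we use the Gaussian shift argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991), which is also close to the PAC-Bayes argument of Neyshabur et al. (2018). Put $\theta=\epsilon/(2A)$. Suppose $F_{\omega_0+\Delta_1},\dots,F_{\omega_0+\Delta_P}$, with $|\Delta_j|\le R$, are pairwise more than $\epsilon$ apart. Then the sets

$$S_j=\{\omega:\|F_\omega-F_{\omega_0+\Delta_j}\|_\infty\le\epsilon/2\}$$

are disjoint. Let $\mathsf P_j=N(\omega_0+\Delta_j,\theta^2\mathrm{Id})$ and $\mathsf P_0=N(\omega_0,\theta^2\mathrm{Id})$. Integrating (5) with $e=0$ gives $\mathsf P_j(S_j)\ge1/2$. By Cauchy–Schwarz,

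$$\tfrac14\le\mathsf P_0(S_j)\int\Big(\frac{\mathrm d\mathsf P_j}{\mathrm d\mathsf P_0}\Big)^2\mathrm d\mathsf P_0\le\mathsf P_0(S_j)\,e^{R^2/\theta^2}.$$

Summing over $j$ gives $\log P\le\log4+4A^2R^2/\epsilon^2\le6A^2R^2/\epsilon^2$. A maximal packing is a cover. ∎

### B.2 Proof of Theorem 4.2 (Upper Bound of Generalization Gap)

Composing with a 1-Lipschitz loss does not increase covering numbers. Dudley's inequality bounds the Rademacher complexity of the loss class by

$$4\alpha+\frac{12}{\sqrt n}\int_\alpha^1\sqrt{\log\mathcal N(\mathcal F_R,\epsilon)}\,\mathrm d\epsilon$$

for every $\alpha\in(0,1)$. With $\alpha=n^{-1/2}$, this is $O(AR\log n/\sqrt n)$. Symmetrization and McDiarmid's inequality, applied to each sign of the deviation, finish the proof. ∎

### B.3 Proof of Theorem 4.3 (Lower Bound of Generalization Gap)

Fix a good $\omega_0$ and an input $x$, and write $G(\Delta)=F_{\omega_0+\Delta}(x)$. Let $J_{k,k'}$ be the Jacobian from layer $k$ to layer $k'$. For a neuron $i$, let $k(i)$ be its layer and $\zeta_i$ its preactivation. Differentiating only in the matrices $V_k$ gives

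$$|DG(\Delta)^\top y|^2\ge\eta^2\sum_i\sigma(\zeta_i)^2\,|J_{k(i)+1,L}^\top\,y|^2. \tag{6}$$

Suppose $h\le T_0$. Apply Lemma D.2 at $\theta=0$ with initial derivatives $e$ and $-e$, and subtract. This gives $\|J_{s,k}-\mathrm{Id}\|\le1/4$ throughout a segment that starts at $s$. Hence every $J_{k,L}$ has smallest singular value at least $(3/5)^Q$.

By the last assertion of that lemma, at least half of the $mT/h$ neurons in the first segment have $|\zeta_i|\le\sqrt{2C/T}$. On this range $|\sigma|$ is bounded below. Since $\eta^2mT/h=T/d$, inequality (6) gives

$$|DG(\Delta)^\top y|\ge\kappa|y|\quad\text{for all }|\Delta|\le B\sqrt d,\qquad\kappa=c_1/\sqrt d,$$

with $c_1=c_1(\sigma,K,B,\delta)>0$. If $h>T_0$, the last layer alone gives the same bound, using $J_{L,L}=\mathrm{Id}$ and the operator norm bound from B.1.

Now let $|o-G(0)|\le\kappa R/3$, and minimize $|G(\Delta)-o|+\kappa|\Delta|/2$ over $|\Delta|\le R$. Comparison with $\Delta=0$ shows that a minimizer is interior. If $G(\Delta)\ne o$ there, the first term has gradient of norm at least $\kappa$, while the second is $\kappa/2$-Lipschitz. This contradicts minimality and proves part 1.

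For part 2, let $r=\kappa R/9$, decreasing $c_1$ so that $r\le1$. Let $\mathcal P$ be a maximal $r$-separated subset of $\mathbb R^d$. Every ball of radius $3r$ contains at least $2^d$ points of $\mathcal P$, because their $r$-neighborhoods cover the concentric ball of radius $2r$.

Take $X=0$, let $Y=(Y^p)_{p\in\mathcal P}$ consist of independent uniform signs, and define

$$\ell(o,Y)=\tfrac12+\sum_{p\in\mathcal P}Y^p\,\big(r/2-|o-p|\big)_+ .$$

This loss is 1-Lipschitz, lies in $[0,1]$, and has mean $1/2$ at every $o$. By part 1, the gap is at least $r/(2n)$ times the largest absolute value of $2^d$ independent sums of $n$ signs. For $n\ge d$, the standard binomial lower tail estimate shows that this maximum has expectation at least a universal multiple of $\sqrt{nd}$. The expected gap is therefore at least $cR/\sqrt n$. ∎

### B.4 Networks without Normalization

Let $\nu$ be the identity. We claim that, with probability at least $1-\delta/2$, all hidden states of all networks in $\mathcal F_{B\sqrt d}$ have norm at most some $M=M(K,B,\delta)\ge1$. For $h>T_0$, this follows from operator norm bounds as in B.1.

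For $h\le T_0$, delete the coordinates $e$ and $\theta$ from Appendix D, setting $\theta=0$. The remaining argument uses only $|\sigma(0)|\le K$, $|\sigma'|\le K$, and that the normalization is bounded and Lipschitz. On segment $l$, apply it to $2^{-l}x_k$, with activation $2^{-l}\sigma(2^l\,\cdot)$ and with the projection onto the ball of radius 2 as normalization. The rescaled state starts in the unit ball and moves by at most $1/4$, so the projection is inactive. The claim follows with $M=2^{\lceil 2/T_0\rceil}$.

On this event, the class is unchanged if we use $\nu(x)=\chi(|x|/M)\,x$, where $\chi$ is a fixed smooth cutoff equal to 1 on $[0,1]$ and 0 on $[2,\infty)$. This map satisfies the bounded case of A2 with a constant depending only on $K$ and $M$. Apply that case with confidence $\delta/2$. ∎

## C Some Properties of Gaussian Weights

In Appendices C and D we consider one segment of $T/h$ layers, numbered from 0, with $h\le T\le T_0$. Constants $C$ depend only on $K$ and $B$, and $T_0$ is sufficiently small in terms of them.

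For a neuron $i$ in layer $k(i)$, let $u_i$ and $v_i$ be its initial row of $U_{k(i)}$ and column of $V_{k(i)}$. Define $\tilde u_i,\tilde v_i$ from $\tilde\omega$, and $\Delta u_i,\Delta v_i$ from $\Delta$, in the same way. Put $\mathbf u_i=(u_i,\tilde u_i)$ and $\mathbf v_i=(v_i,\tilde v_i)$. We write $i\in I$ when $k(i)\in I$. There are $N_I=m\tau_I/h$ such neurons, and

$$\eta^2N_I=\tau_I/d,\qquad\eta\le\sqrt h/d. \tag{7}$$

We use the familiar splitting of a vector into a spread part and a small remainder. Call $a\in\mathbb R^{N_I}$ *flat* if

$$\|a\|_\infty\le h^{-0.01}\quad\text{and}\quad\|a\|_4\le4N_I^{1/4},$$

and *$C$-flat* if $a/C$ is flat. Flat vectors form a symmetric convex set and satisfy $\|a\|_2\le4\sqrt{N_I}$. A concatenation of flat vectors is flat.

### C.1 Fixed Directions

**Lemma C.1.** With probability at least $1-T^3$, for every dyadic $I$ and every $y\in\mathbb R^{2d}$ with $|y|\le1$, both $(\langle\mathbf u_i,y\rangle)_{i\in I}$ and $(\langle\mathbf v_i,y\rangle)_{i\in I}$ lie within Euclidean distance $\sqrt d\,h^{-0.01}$ of a flat vector.

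*Proof.* Let $G$ be either $N_I\times2d$ Gaussian matrix, and let $\phi(y)$ be the distance from $Gy$ to the flat vectors. Fix $|y|=2$, and obtain $a$ by clipping the entries of $Gy$ at $h^{-0.01}$. Since $\mathbb E\|a\|_4^4\le48N_I$, the vector $a$ is flat with probability at least $3/4$. For $g\sim N(0,1)$ and small $h$,

$$\mathbb E\|Gy-a\|_2^2\le\frac{Kd}{h}\,\mathbb E\big(2|g|-h^{-0.01}\big)_+^2\le\frac d4 .$$

Hence $\mathbb P(\phi(y)\le\sqrt d)\ge1/2$. As $\phi(y)$ is 2-Lipschitz in $G$, Gaussian concentration gives

$$\mathbb P\big(\phi(y)>\sqrt d\,h^{-0.01}\big)\le\exp\big(-d(h^{-0.01}-1)^2/8\big).$$

The function $\phi$ is convex, and the unit ball lies in the convex hull of at most $5^{2d}$ points of norm 2. A union bound over these points, both matrices, and at most $2/h$ intervals gives failure probability at most $h^3\le T^3$. ∎

### C.2 Moving Directions

Set $H_I=h^{-0.01}\big(1+\tau_I^{1/2}h^{-0.1}\big)$.

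**Lemma C.2.** Work on the event of Lemma C.1, and let $I=[s,t)$ be dyadic. Suppose $(y_k)_{k\in I}$ satisfies $|y_s|\le1$ and $|y_{t'}-y_{s'}|\le\tau_{I'}^{0.4}$ for all dyadic $I'=[s',t')\subset I$ with $t'<t$. Then

$$\big(\langle\mathbf u_i,y_{k(i)}\rangle\big)_{i\in I}=b'+b'',\qquad b'\text{ is 2-flat},\qquad\|b''\|_2\le C\sqrt d\,H_I .$$

*Proof.* Let $k_j$ be $k$ rounded down to a multiple of $2^j$, and let $\tau_j=2^jh$. Then

$$y_k=y_s+\sum_{j:\ \tau_j<\tau_I}\big(y_{k_j}-y_{k_{j+1}}\big).$$

The $j$th summand has norm at most $\tau_j^{0.4}$ and is constant on dyadic intervals of duration $\tau_j$. Apply Lemma C.1 on each of them and concatenate. This gives a $\tau_j^{0.4}$-flat vector plus a remainder of norm at most $\sqrt d\,h^{-0.01}\tau_j^{0.4}(\tau_I/\tau_j)^{1/2}$.

Apply Lemma C.1 also to $y_s$ on $I$. Summing, with $\sum_j\tau_j^{0.4}\le1$ and $\sum_j\tau_j^{-0.1}\le15h^{-0.1}$, proves the claim. ∎

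## D Some Properties of the Trained Network

Fix $\rho\in(0,1]$. For $z=(x,e,\theta)\in\mathbb R^{2d+1}$, define

$$p(z)=\big(\nu(x),\ \theta\nu(x)\big),\qquad q(z)=\big(D\nu(x)e,\ \theta D\nu(x)e+\rho\nu(x)\big),$$

$$a_i=\langle\mathbf u_i,p(z)\rangle,\quad b_i=\langle\mathbf u_i,q(z)\rangle,\quad\alpha_i=\langle\Delta u_i,\nu(x)\rangle,\quad\beta_i=\langle\Delta u_i,D\nu(x)e\rangle .$$

Let $v_i^\theta=v_i+\theta\tilde v_i$. For weights $\omega_0+\theta\tilde\omega+\Delta$, the state $x_k$ and its rescaled derivative $e_k=\rho\dot x_k$ satisfy

$$\begin{aligned}
x_{k+1}&=x_k+\eta\sum_i(v_i^\theta+\Delta v_i)\,\sigma(a_i+\alpha_i),\\
e_{k+1}&=e_k+\eta\sum_i\Big[(v_i^\theta+\Delta v_i)\,\sigma'(a_i+\alpha_i)(b_i+\beta_i)+\rho\,\tilde v_i\,\sigma(a_i+\alpha_i)\Big].
\end{aligned} \tag{8}$$

The sums run over the neurons of layer $k$, with all quantities evaluated at $z_k=(x_k,e_k,\theta)$.

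Let $\bar b_i$ be $b_i$ clipped to $[-\lambda,\lambda]$, where $\lambda=h^{-0.02}$. On the convex set $\{|e|\le2,\ 0\le\theta\le1\}$, define

$$\xi_k(z)=\eta\sum_i\Big(v_i^\theta\sigma(a_i),\ \ v_i^\theta\sigma'(a_i)\bar b_i+\rho\,\tilde v_i\sigma(a_i),\ \ 0\Big). \tag{9}$$

Extend $\xi_k$ to $\mathbb R^{2d+1}$ by composing with the projection onto that set. These fields are independent and do not involve $\Delta$.

### D.1 Local Weak and Strong Bounds

**Lemma D.1.** The fields (9) are $\Lambda$-regular for some $\Lambda=\Lambda(K)$. On the event of Lemma C.1, they are 1-Lipschitz.

*Proof.* The projection is nonexpansive, so it suffices to take $z\ne z'$ in the convex set. There $p$ and $q$ are bounded and Lipschitz, with constants depending only on $K$. Put

$$\Gamma_i=1+|a_i(z)|+|b_i(z)|+\frac{|a_i(z)-a_i(z')|+|b_i(z)-b_i(z')|}{|z-z'|},\qquad S_i=\Gamma_i\min(\Gamma_i,\lambda).$$

The variable $\Gamma_i-1$ is a sum of four absolute values of centered Gaussians of bounded variance. By A1, each scalar coefficient of $v_i$ or $\tilde v_i$ in (9) is at most $CS_i$ in absolute value, and so is its difference quotient.

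Let $Z$ be $\xi_k(z)$ or its difference quotient. Integrating over the $\mathbf v_i$ gives

$$\mathbb Ee^{\langle y,Z\rangle}\le\prod_i\mathbb Ee^{\varepsilon S_i^2},\qquad\varepsilon=C\eta^2|y|^2 .$$

If $\varepsilon\lambda^2$ is below a small constant, then

$$\mathbb Ee^{\varepsilon S_i^2}\le1+\varepsilon\,\mathbb E\big[\Gamma_i^4e^{\varepsilon\lambda^2\Gamma_i^2}\big]\le e^{C\varepsilon}.$$

Thus $\mathbb Ee^{\langle y,Z\rangle}\le e^{Ch|y|^2/d}$ for $|y|\le dh^{-0.48}/C$. This is regularity with $D=2d+1$.

Lemma C.1 bounds the operator norms of the single-layer Gaussian matrices by $C\sqrt d\,h^{-0.01}$. Within one layer, it follows that $\|S\|_2\le C\lambda\sqrt d\,h^{-0.01}$ for all $z,z'$. Therefore $\operatorname{Lip}(\xi_k)\le C\eta\lambda dh^{-0.02}\le Ch^{0.46}\le1$. ∎

### D.2 Stability on One Segment

**Lemma D.2.** With probability at least $1-2T^3$, the following holds for all $\theta\in[0,1]$, $|\Delta|\le B\sqrt d$, $|x_0|\le T^{-2}/2$ and $|e_0|\le1$. The solution of (8) satisfies $|z_k-z_0|\le1/4$ for all $k\le T/h$, and the average of $(a_i+\alpha_i)^2$ over the segment is at most $C/T$.

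*Proof.* Work on the events of Lemma C.1 and Theorem 3.2, and write (8) in the form (3) with the fields (9). We prove by induction on the right endpoint $t$ that

$$|z_t-z_s|\le3\tau_I^{0.4}\qquad\text{for every dyadic }I=[s,t). \tag{10}$$

Fix $I=[s,t)$, assume (10) for all smaller right endpoints, and write $\tau=\tau_I$ and $H=H_I$. The binary expansion of $k$ gives $|z_k-z_0|\le13T^{0.4}\le1/4$ for $k<t$.Thus the projection in (9) is inactive, and $|z_k|\le T^{-2}$. Lemma C.2 applies to constant multiples of $p(z_k)$ and $q(z_k)$. Over the neurons in $I$, it gives

$$b=b'+b'',\quad b'\text{ is $C$-flat},\quad\|b''\|_2\le C\sqrt d\,H,\quad\|a\|_2+\|b\|_2\le C\big(\sqrt{N_I}+\sqrt d\,H\big). \tag{11}$$

For small $h$ we have $\lambda\ge\|b'\|_\infty+1$, so

$$|b_i-\bar b_i|\le(|b_i''|-1)_+\le\min\big(|b_i''|,|b_i''|^2\big). \tag{12}$$

Let $\mu_i=|\Delta u_i|$. Then $\|\mu\|_2\le B\sqrt d$ and $|\alpha_i|+|\beta_i|\le C\mu_i$. Subtracting (9) from the increments in (8) expresses $w_k$ as a bounded number of terms of two types.

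**Type I: trained outer weights.** These terms have the form $\eta\sum_i\Delta v_i\,c_i$ with $|c_i|\le C(1+|a_i|+|b_i|+\mu_i)$. For such a term, Cauchy–Schwarz, (7) and (11) give

$$\|w\|_I\le2\sum_{k\in I}|w_k|\le2\eta B\sqrt d\,\|c\|_2\le C\big(\sqrt\tau+\sqrt h\,H\big)\le C\tau^{0.47}.$$

**Type II: Gaussian outer weights.** These terms have the form $\eta\sum_i\gamma_ic_i$, where $\gamma_i=v_i^\theta$ for all $i$ or $\gamma_i=\tilde v_i$ for all $i$. The identity

$$\sigma'(a+\alpha)(b+\beta)-\sigma'(a)\bar b=\sigma'(a+\alpha)(\beta+b-\bar b)+\big(\sigma'(a+\alpha)-\sigma'(a)\big)\bar b$$

and A1 show that

$$|c_i|\le C\big(\mu_i+|\bar b_i|\mu_i+|b_i-\bar b_i|\big).$$

Using $|\bar b_i|\le\lambda$ and (12), we obtain

$$\|c\|_2\le C\sqrt d\,(\lambda+H)\le C\sqrt d\,h^{-0.01}H. \tag{13}$$

Using instead $|\bar b_i|\le|b_i'|+|b_i''|$, Hölder's inequality gives, for every $C$-flat $g'$,

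$$\begin{aligned}
\sum_{i\in I}|g_i'c_i|&\le C\Big[\big(\|g'\|_2+\|g'\|_4\|b'\|_4\big)\|\mu\|_2+\|g'\|_\infty\big(\|b''\|_2\|\mu\|_2+\|b''\|_2^2\big)\Big]\\
&\le C\big(\sqrt{N_Id}+dh^{-0.01}H^2\big).
\end{aligned} \tag{14}$$

Fix a dyadic duration $\tau'\le\tau$. For each $I'\subseteq I$ of that duration, choose a unit vector $y_{I'}$ with $|w(I')|=\langle y_{I'},w(I')\rangle$. Put $g_i=\langle\gamma_i,y_{I'}\rangle$ for $i\in I'$. Applying Lemma C.1 on each $I'$ gives $g=g'+g''$, where $g'$ is $C$-flat and $\|g''\|_2\le C\sqrt d\,h^{-0.01}(\tau/\tau')^{1/2}$. By (7), (13) and (14),

$$\sum_{\substack{I'\subseteq I\\ \tau_{I'}=\tau'}}|w(I')|=\eta\sum_{i\in I}g_ic_i\le C\big(\sqrt\tau+h^{0.49}H^2\big)+Ch^{0.48}H\,(\tau/\tau')^{1/2}.$$

Since $h\le\tau\le1$, we have $h^{0.49}H^2\le4\tau^{0.47}$ and $h^{0.48}H\le2\min(\tau^{0.47},h^{0.37})$. Taking $\tau'=\tau$ gives $|w(I)|\le C\tau^{0.47}$. Summing over the smaller durations and using $h\le\tau'$ gives

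$$\|w\|_I\le C\tau^{0.47}+C\sum_{\tau'<\tau}\Big(\tau^{0.47}(\tau')^{0.4}+\tau^{1/2}(\tau')^{0.27}\Big)\le C\tau^{0.47}.$$

**Closing the induction.** Both types satisfy the same bound, and $\|\cdot\|_I$ is a seminorm. Theorem 3.2 and Lemma D.1 therefore give

$$|z_t-z_s|\le2\tau^{0.4}+C\tau^{0.47}\le3\tau^{0.4}$$

once $CT_0^{0.07}\le1$. This proves (10), and hence $|z_k-z_0|\le1/4$ for all $k\le T/h$.

Finally, apply (11) to the whole segment. Since $dH^2\le4d/h\le4N_I/T$, we obtain $\|a+\alpha\|_2^2\le C(N_I+dH^2)\le CN_I/T$. ∎
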